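\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Amax}{\mathcal A_{\max}}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Exact Stability Region of Static Priority Scheduling under Arbitrary Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Static Priority (SP) scheduling builds each wireless schedule greedily from one of $K$ pre-assigned priority vectors. We determine its stability region exactly in the model of Li and Negi, where each priority vector has its own sub-queues and stability must hold for every arrival process with the given rates. The region is not monotone: more traffic can make an unstable network stable. We then ask how many priority vectors a network of $n$ links needs. For the optimal stability region, $\lfloor n/2\rfloor+1$ always suffice, about half the known bound, and some conflict graphs need $n/2-O(\log n)$. For $K$ up to a small constant times $n/\log^2 n$, the fraction of the optimal region guaranteed in the worst conflict graph lies between $K/(4n)$ and $O(K\log n/n)$. Finally, a single priority vector and Longest Queue First (LQF) scheduling are incomparable: on suitable graphs, each stabilizes a uniform rate $\Omega(n)$ times larger than any that the other does.
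\end{abstract}

\section{Introduction}

Max-weight scheduling attains the optimal stability region of a wireless network \cite{te}, but it solves an NP-hard problem in every slot. Greedy schedulers are much cheaper. They scan the links in some order and activate each backlogged link that conflicts with no link already chosen. The guarantee for an arbitrary order was found in \cite{ckls}. For Longest Queue First (LQF) scheduling, which orders links by queue length, better guarantees follow from local pooling \cite{dw,jls,lbx}.

Li and Negi proposed computing the order in advance \cite{ln09,ln10,ln11}. Their Static Priority (SP) scheduler \cite{ln10} divides time and traffic among $K$ priority vectors and needs no queue length messages. They gave a sufficient condition for its stability and showed that $n+1$ priority vectors attain the optimal region in a network of $n$ links. They also remarked that exact regions are hard to obtain, because all arrival processes with the same rates must be considered \cite{ln11}. A sufficient condition, however, cannot show that any number of priority vectors is necessary.

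In this paper we ask how many priority vectors SP scheduling really needs. We first find its exact stability region (Theorem~\ref{th:exact}). A link is stable precisely when every way of time-sharing the higher priority links, at their exact rates, leaves it enough free slots. Heavy traffic can force those links to transmit together, so the region is not monotone. This phenomenon is known in multiclass queueing networks \cite{dumas}. Here it occurs with single-hop traffic on a ring of six links.

We next use the exact region to answer the question. In the worst conflict graph, the optimal region takes $(1/2+o(1))n$ priority vectors (Theorem~\ref{th:half}). With far fewer vectors, the guaranteed fraction of that region is $K/n$ up to one logarithmic factor (Theorem~\ref{th:few}). These converse results hold for every choice of priorities, time shares and traffic split. To our knowledge, no such converse was known for general $K$. We also compare one priority vector with LQF. The two share a lower bound stability region \cite{ln10}, but either can beat the other by a factor of order $n$ (Theorem~\ref{th:lqf}).

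Section~\ref{s:model} sets up the model, and Section~\ref{s:exact} derives the exact region. Section~\ref{s:number} treats the number of priority vectors, Section~\ref{s:lqf} compares SP with LQF, and Section~\ref{s:end} concludes.

\section{System Model}\label{s:model}

We use the model of \cite{ln10}.

\subsection{Conflict Graph and Priorities}

The $n$ links are the vertices of a conflict graph $G=(V,E)$, and $N_i$ is the set of neighbors of link $i$. A schedule is an independent set, possibly empty. A priority vector $p$ is a total order on $V$, and $H_i$ is the set of links with higher priority than $i$. The sets $H_i$ and $V$ are the \emph{prefixes} of $p$.

For $x\in\mathbb R_+^V$ and $S\subseteq V$, let $x(S)=\sum_{i\in S}x_i$, and let $x|_S$ equal $x$ on $S$ and zero elsewhere. The indicator vector of $S$ is $\one_S$, and $\one=\one_V$. A \emph{decomposition of $x$ on $S$} is a probability distribution $\pi$ on the independent subsets of $S$ such that $\pi\{I: j\in I\}=x_j$ for all $j\in S$. The optimal region $\Amax$ consists of the vectors that have a decomposition on $V$.

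\subsection{Queues and Schedulers}

Time is slotted, queues start empty, and a scheduled link sends one packet. Packets arrive at the end of a slot. An \emph{arrival process of rate $a$} has bounded arrivals per slot, and its cumulative arrivals satisfy $A(t)/t\to a$ with probability 1 (w.p.1). The bound may depend on the process, and any correlation across links and slots is allowed.

An SP scheduler has $K$ classes with parameters $(p^{(k)},a^{(k)},\theta^{(k)})$, where $a^{(k)}\ge0$, $\theta^{(k)}>0$, $\sum_k a^{(k)}=a$ and $\sum_k\theta^{(k)}=1$. A fixed sequence assigns a long-run fraction $\theta^{(k)}$ of the slots to class $k$. The periodic blocks of \cite{ln10} are one such sequence. Each packet at link $i$ independently joins sub-queue $k$ with probability $a_i^{(k)}/a_i$ (or sub-queue 1 if $a_i=0$). In a slot of class $k$, the links are scanned in the order $p^{(k)}$. A link is scheduled if its $k$-th sub-queue is nonempty and no neighbor has been scheduled.

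LQF keeps one queue per link and scans the links in decreasing order of queue length, breaking ties arbitrarily.

\subsection{Stability Region}

A scheduler \emph{stabilizes} $a$ if, for every arrival process of rate $a$, all queue lengths are $o(t)$ w.p.1. Let $\mathcal R_K$ be the set of vectors stabilized by some SP scheduler with at most $K$ classes, whose parameters may depend on the vector. The efficiency ratio of $K$ priority vectors is
\[
\gamma_K(G)=\sup\{\gamma:\gamma\Amax\subseteq\mathcal R_K\}.
\]
The known lower bound region of a single priority vector is
\[
\mathcal A_p=\{x\ge0: x_i+x(N_i\cap H_i)\le1\text{ for all } i\}.
\]

\section{Stability Region of SP Scheduling}\label{s:exact}

For a priority vector $p$ and $x\in\Amax$, define
\[
f_i(x)=\min_\pi\ \pi\{I: I\cap N_i=\emptyset\},
\]
where $\pi$ ranges over the decompositions of $x$ on $H_i$. Let
\[
\mathcal S_p=\{x\in\Amax: x_i\le f_i(x)\text{ for all } i\}.
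\]
The function $f_i$ is the value of a linear program with right-hand side $x$, so it is convex and piecewise linear. Hence $\mathcal S_p$ is compact. Building a decomposition link by link with the union bound shows that $\mathcal A_p\subseteq\mathcal S_p$.

\begin{theorem}\label{th:exact}
An SP scheduler stabilizes $a$ if and only if $a^{(k)}/\theta^{(k)}\in\mathcal S_{p^{(k)}}$ for every class $k$. Consequently, $\mathcal R_K$ is the compact set of convex combinations of at most $K$ points of $\bigcup_p\mathcal S_p$.
\end{theorem}

The idea is that stable links transmit at exactly their arrival rates, so over any long window their schedules form a decomposition. Conversely, timed arrivals can make them follow any decomposition. This extends the starvation argument of \cite{ckls}, where the neighbors of a link are kept busy in turn.

\begin{IEEEproof}
The classes do not affect each other's queues. Fix a class $k$, put $p=p^{(k)}$ and $x=a^{(k)}/\theta^{(k)}$, and number the slots of this class $s=1,2,\dots$. W.p.1, the sub-queue of link $j$ receives $x_js+o(s)$ packets by slot $s$. Denote its length by $Q_j(s)$.

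\emph{Sufficiency.} Let $x\in\mathcal S_p$, and assume inductively that $Q_j(s)=o(s)$ for all $j\in H_i$. Suppose that $Q_i(s)\ge\epsilon s$ along a sequence $s\to\infty$, for some $\epsilon>0$. Let $s'\le s$ be the last slot in which this sub-queue was found empty, or $0$ if there is none. Let $D$ count its departures in $(s',s]$. Then
\begin{equation}\label{e:window}
Q_i(s)\le x_i(s-s')-D+o(s),
\end{equation}
so $s-s'=\Omega(s)$.

Along a subsequence, the empirical distribution over $(s',s]$ of the scheduled subset of $H_i$ converges. Each $j\in H_i$ sends $x_j(s-s')+o(s)$ packets in this window, so the limit is a decomposition of $x$ on $H_i$. Throughout the window, link $i$ transmits whenever no link of $N_i\cap H_i$ does. Thus $D\ge(f_i(x)-o(1))(s-s')$. Now (\ref{e:window}) gives $Q_i(s)=o(s)$, a contradiction.

\emph{Necessity.} If $x\notin\Amax$, no sequence of schedules serves the class. Otherwise, if $x\notin\mathcal S_p$, there are a link $i$ and a decomposition $\pi$ of $x$ on $H_i$ with $\pi\{I:I\cap N_i=\emptyset\}<x_i$.

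Divide the slots of the class into rounds. In round $\ell$, give each set $I$ a run of $\lceil\ell\pi(I)\rceil$ consecutive slots, and let $I(s)$ be the set that owns slot $s$. Each $I$ then owns slots of density $\pi(I)$. In slot $s$, each $j\in I(s)$ receives an independent number of packets from a fixed bounded distribution with mean $a_j/a_j^{(k)}$. Its total rate is $a_j$, and its $k$-th sub-queue receives one packet per such slot on average. The links that lie in no $I(s)$ receive any arrivals of the right rates.

By Hoeffding's inequality and the Borel--Cantelli lemma, the following holds w.p.1 for all large $\ell$. In each run of round $\ell$ and for each $u$, every link of the owning set receives at least $u-\ell^{2/3}$ class-$k$ packets in the first $u$ slots. If its sub-queue is found empty in the next slot, all these packets have been sent during the run. Applying this to the last empty slot shows that the sub-queue is empty in at most $\ell^{2/3}+1$ slots of the run.

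We claim that, outside a set of slots of density zero, each $j\in H_i$ transmits exactly when $j\in I(s)$. Assume this for the links in $H_j$. Since $I(s)$ is independent, the slots in which $j$ belongs to $I(s)$ but is blocked or empty have density zero. So $j$ transmits in almost all slots with $j\in I(s)$. These slots have density $x_j$, which leaves only $o(s)$ packets for other slots. The claim follows by induction.

Link $i$ is therefore unblocked in a fraction of the slots smaller than $x_i$, and $Q_i$ grows linearly.
\end{IEEEproof}

\emph{Example:} Take the ring $1,2,\dots,6$ with priorities in that order, and let $x=(\rho,\rho,\rho,\rho,\rho,\sigma)$ with $\rho,\sigma\le1/2$. Only link 6 can fail. In any decomposition on $H_6$, the event $\{3\in I,1\notin I\}$ excludes both 1 and 2, so its probability is at most $1-2\rho$. The same holds for $\{5\in I,3\notin I\}$. Hence link 6 is blocked with probability at most $\min(2\rho,2-3\rho)$.

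At $\rho=2/5$, this bound is attained by the uniform distribution on $\{1,3\}$, $\{1,4\}$, $\{2,4\}$, $\{2,5\}$, $\{3,5\}$. For other $\rho$, mix that distribution with the empty set, or with the uniform distribution on $\{1,3,5\}$, $\{2,4\}$. Thus
\[
f_6(x)=\max(1-2\rho,\ 3\rho-1).
\]
For $\sigma=0.3$, the network is stable for $\rho\le7/20$, unstable for $7/20<\rho<13/30$, and stable again for $13/30\le\rho\le1/2$. For $\sigma=\rho$, it is stable exactly when $\rho\le1/3$ or $\rho=1/2$. The simulations in \cite{ln10} show queues shrinking near $\rho=1/2$, which is ascribed there to the chosen arrivals. With the present order, stability returns at $1/2$ for all arrivals.

We will use the exact region through the following property.

\begin{lemma}\label{l:extend}
If $x\in\mathcal S_p$, then every decomposition of $x$ on a prefix is the restriction of a decomposition of $x$ on $V$.
\end{lemma}
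\begin{IEEEproof}
In a decomposition on $H_i$, the sets that avoid $N_i$ have probability at least $x_i$. Add $i$ to a portion of them of probability exactly $x_i$, and continue with the next link.
\end{IEEEproof}

\section{Number of Priority Vectors}\label{s:number}

\subsection{Optimal Stability Region}

The bound $n+1$ in \cite{ln09,ln10} spends one priority vector on each independent set of a decomposition. We show that one vector can always handle two sets, and in the worst case no more.

\begin{theorem}\label{th:half}
In every conflict graph, $\mathcal R_K=\Amax$ for $K=\lfloor n/2\rfloor+1$. For every large $n$, there is a conflict graph with $n$ links in which $\gamma_K(G)<1$ for all $K<n/2-3\lceil12\ln n\rceil$.
\end{theorem}

The first part is a fractional form of the familiar fact that greedy coloring in a connected order is optimal on bipartite graphs. For the second, we build a rate vector with only one decomposition, which makes Lemma~\ref{l:extend} very restrictive.

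\begin{IEEEproof}
\emph{Upper bound.} By Carath\'eodory's theorem, each $a\in\Amax$ is a convex combination of $n+1$ independent sets. Group them in pairs. By Theorem~\ref{th:exact}, it suffices to place $x=\lambda\one_I+(1-\lambda)\one_J$ in some $\mathcal S_p$, for any independent sets $I,J$ and $\lambda\in[0,1]$.

Choose $p$ so that, in each component of the graph induced by $I\triangle J$, every link but the first has a higher priority neighbor in that component. Links outside $I\triangle J$ have either rate zero or no neighbor of positive rate, so they satisfy their constraints.

Let $i\in I\setminus J$. Its neighbors of positive rate lie in $J\setminus I$ and in its component. The part of this component in $H_i$ is connected, and on each of its edges the two rates sum to 1. In any decomposition, exactly one end of each such edge is therefore present. So the links of $J$ in this part are all present or all absent, and $f_i(x)\ge\lambda=x_i$. The case $i\in J\setminus I$ is symmetric.

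\emph{Lower bound.} Let $t=\lceil12\ln n\rceil$, and let $C$ be a clique of $n-6t$ links. Choose $t$ maps $g:C\to\{0,1,2\}$ such that every three links of $C$ receive distinct values under some map. This is a perfect hash family \cite{fk}. Random maps work with positive probability, because $n^3(7/9)^t<1$.

For each map $g$, add two copies of the following gadget. It is a path $u_1,w,u_2$, where $u_1$ also conflicts with $g^{-1}(1)$ and $u_2$ also conflicts with $g^{-1}(2)$. The graph now has $n$ links.

For $\ell\in C$, let $I_\ell$ contain $\ell$ and, from each gadget, the links $u_1,u_2$ if $g(\ell)=0$ and the link $w$ otherwise. This set is independent. Whether a given gadget link lies in $I_\ell$ determines whether $g(\ell)=0$. Let $a$ be the average of the vectors $\one_{I_\ell}$.

Every decomposition of $a$ on $V$ uses only the sets $I_\ell$. Indeed, $a(C)=1$, so each set used contains exactly one $\ell\in C$. Also $a_w+a_{u_1}=a_w+a_{u_2}=1$, so in each gadget the set contains either $w$ or both $u_1$ and $u_2$. The second event implies $g(\ell)=0$, and both have probability $a(g^{-1}(0))$, so they coincide.

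Suppose now that $a=\sum_k\theta^{(k)}x^{(k)}$, with $\theta^{(k)}>0$ and $x^{(k)}\in\mathcal S_{p^{(k)}}$. Fix a class and write $x=x^{(k)}$. Decompositions of the classes mix to a decomposition of $a$. Hence every decomposition of $x$ on $V$ uses only the sets $I_\ell$, and gives $I_\ell$ probability $x_\ell$.

We claim that $x_\ell>0$ for at most two links $\ell\in C$. Otherwise, choose three such links $\ell_0,\ell_1,\ell_2$ and a map $g$ with $g(\ell_c)=c$. Let $v$ and $v'$ be the highest priority links in the two gadgets of $g$, with $v$ before $v'$. The prefix $S=H_{v'}\cup\{v'\}$ contains $v$, and $v'$ is its only link from the second gadget. So all neighbors of $v'$ in $S$ lie in $C$.

Link $v'$ conflicts neither with $\ell_0$ nor with some $\ell\in\{\ell_1,\ell_2\}$. It belongs to exactly one of $I_{\ell_0}$ and $I_\ell$. Restrict the decomposition of $x$ to $S$. On equal small portions of $I_{\ell_0}\cap S$ and $I_\ell\cap S$, move $v'$ from the set that contains it to the other. This gives another decomposition of $x$ on $S$.

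In a modified set, one of $v,v'$ indicates $g=0$ and the other indicates $g\ne0$. Such a set is not the restriction of any $I_{\ell'}$, which contradicts Lemma~\ref{l:extend}. This proves the claim.

Every link of $C$ has positive rate, so $a\notin\mathcal R_K$ when $K<|C|/2$. Since $\mathcal R_K$ is closed, $\gamma_K(G)<1$.
\end{IEEEproof}

\subsection{Fewer Priority Vectors}

The loss in Theorem~\ref{th:half} may be tiny. The next theorem shows that nearly as many priority vectors can be needed for any fixed fraction of $\Amax$.

\begin{theorem}\label{th:few}
There are absolute constants $c_0,C_0>0$ such that:
\begin{enumerate}
\item Every conflict graph satisfies $\gamma_K(G)\ge K/(4n)$ for $1\le K\le n$.
\item For $n\ge2$ and $1\le K\le c_0n/\ln^2n$, some conflict graph with $n$ links satisfies $\gamma_K(G)\le C_0K\ln n/n$. In this graph, $K$ priority vectors stabilize no uniform rate above $80/n$.
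\end{enumerate}
\end{theorem}

The result is asymptotic, and our constant $C_0$ is very large. Part 1 uses the standard device of sampling from a decomposition.

\begin{IEEEproof}[Proof of Part 1]
Let $a\in\Amax$ and $\gamma=K/(4n)$. Every $\mathcal A_p$ contains the vectors with $x(V)\le1$, which settles $K=1$. It also contains the vectors $0\le x\le\one_I$ with $I$ independent.

For $K\ge2$, draw $k=K-1$ sets independently from a decomposition of $a$, and let $X_i$ be the fraction that contain $i$. Give each set a class with time share $1/(2k)$, carrying as much traffic of its links as possible. Since $\gamma\le1/4$, the part of $\gamma a_i>0$ left over is
\[
(\gamma a_i-X_i/2)^+\le\gamma(a_i-2X_i)^+\le\gamma(a_i-X_i)^2/a_i.
\]
Its expectation is at most $\gamma/k$. For some draw, the total left over is thus at most $\gamma n/k\le1/2$. A last class with time share $1/2$ carries it.
\end{IEEEproof}

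For Part 2, large neighborhoods alone are not enough. A high priority link $z$ protects a non-neighbor $v$ if all neighbors of $v$ conflict with $z$, because $v$ can then reuse the slots of $z$. We plant large independent sets in a random graph and show that only $O(\log n)$ links of a class can give such protection.

A \emph{cover} of $b\in\mathbb R_+^V$ is a family of independent sets with nonnegative weights, in which the sets containing each link $j$ weigh at least $b_j$. Let $\chi(b)$ be the least total weight of a cover. A cover of $b|_{H_v}$ by subsets of $H_v$ is \emph{guarded} if each set has a designated member in $N_v$, its guard, and the sets guarded by each link $u$ weigh at most $b_u$.

\begin{lemma}\label{l:guard}
Suppose that $b/\tau\in\mathcal S_p$, $b_v>0$ and $b(N_v\cap H_v)\ge\tau$. Then $b|_{H_v}$ has no guarded cover of total weight at most $\tau$.
\end{lemma}
\begin{IEEEproof}
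Given such a cover, add singletons from $N_v\cap H_v$, each its own guard, until the total weight is $\tau$. The limits $b_u$ allow this, because they sum to at least $\tau$. Next delete links from sets that they do not guard, splitting weights as needed, until each $j\in H_v$ is covered exactly $b_j$. Dividing by $\tau$ gives a decomposition in which every set meets $N_v$. Thus $f_v(b/\tau)=0$, a contradiction.
\end{IEEEproof}

Let $L=\lceil601\ln n\rceil$. The Appendix gives a graph $R$ on $V$ with the following properties, where $C_1$ is an absolute constant.
\begin{itemize}
\item[(R1)] Any two disjoint sets of at least $L$ and $2L$ vertices are joined by an edge.
\item[(R2)] Every $c\in[0,1]^V$ has a cover by independent sets of $R$ of total weight at most $c(V)/800+C_1L$.
\item[(R3)] For every $c\in[0,1]^V$ with $c(V)\ge6L$, there is a set $Z$ of at most $2L$ vertices such that, for all distinct $v,y\notin Z$, the vertices adjacent to $v$ but not to $y$ have $c$-weight at least $c(V)/10$.
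\end{itemize}

Partition $V$ into $r$ groups of size at most $m=\lceil n/r\rceil$, where $m\ge L$. Let $G$ be $R$ with the edges inside groups deleted. Then $\one/r\in\Amax$.

Every independent set of $G$ has fewer than $m+3L\le4m$ links. Otherwise, collect groups until they hold at least $L$ of its links. At least $2L$ remain in the other groups, contradicting (R1). Hence
\begin{equation}\label{e:mass}
b(V)\le4m\,\chi(b)\quad\text{for all } b\ge0.
\end{equation}

\begin{lemma}\label{l:class}
There is an absolute constant $C_2$ such that, in this graph, $b\in[0,1]^V$ and $b/\tau\in\mathcal S_p$ imply $b(V)\le40\tau+C_2Lm$.
\end{lemma}
\begin{IEEEproof}
Since $\chi(b)\le\tau$, inequality (\ref{e:mass}) allows us to assume that $\tau\ge(20C_1+300)L$.

\emph{Step 1: an initial prefix.} Call a set $S$ \emph{split} if $V$ can be partitioned into two unions of groups, $W_1$ and $W_2$, with $b(S\cap W_j)\ge20\tau$ for both $j$. If $S$ is not split, its weight outside some single group is less than $40\tau$. To see this, collect groups until their weight in $S$ first reaches $20\tau$, and set aside the last one collected.

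If $V$ is not split, then $b(V)\le40\tau+m$ and we are done. Otherwise, let $S_0$ be the shortest split prefix, with sets $W_1,W_2$. It consists of its last link, part of one group, and links of total weight less than $40\tau$. By (R2),
\begin{equation}\label{e:prefix}
b(S_0)\le40\tau+m+1,\quad \chi(b|_{S_0})\le2+\frac{\tau}{20}+C_1L.
\end{equation}
Apply (R3) to $b|_{S_0\cap W_1}$ and to $b|_{S_0\cap W_2}$. Let $Z$ be the union of the two resulting sets, so $|Z|\le4L$. Let $Y$ consist of the links $v\notin S_0\cup Z$ with $b_v>0$.

Give each $z\in Z$ its own real interval $J_z$ of length 3, with these intervals disjoint. In priority order, we will assign to each $v\in Y$ a subset of $\bigcup_{z\in Z\setminus N_v}J_z$ of length $b_v$, so that conflicting links receive disjoint subsets. This will show that $\chi(b|_Y)\le3|Z|$.

Suppose that the links of $Y\cap H_v$ have been assigned. By (\ref{e:prefix}), the number $\chi_v=\chi(b|_{H_v\setminus Z})$ is at most $2+\tau/20+(C_1+12)L$. Therefore
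\begin{equation}\label{e:slack}
10\chi_v+|Z|\le\tau.
\end{equation}

\emph{Step 2: guarding the links outside $Z$.} By symmetry, let $v\in W_2$. Put $c=b|_{S_0\cap W_1}$, which is supported in $H_v$. All edges of $R$ between $v$ and $W_1$ belong to $G$. So (R3) gives
\begin{equation}\label{e:spread}
c(N_v\setminus N_y)\ge c(V)/10\ge2\tau\quad\text{for } y\notin Z\cup\{v\}.
\end{equation}
In particular, $b(N_v\cap H_v)\ge\tau$.

Take a cover of $b|_{H_v\setminus Z}$ by sets $I\subseteq H_v\setminus Z$ with weights $w_I$ summing to $\chi_v$. For each $I$ and each $u\in N_v$ with $c_u>0$, form the independent set $\{u\}\cup(I\setminus N_u)$, with guard $u$ and weight $10w_Ic_u/c(V)$. By (\ref{e:spread}), the new sets still cover $b|_{H_v\setminus Z}$. They weigh at most $10\chi_v$ in total. By (\ref{e:slack}), those guarded by $u$ weigh at most $b_u/20$.

\emph{Step 3: the links of $Z$.} Let $Z_v=(Z\cap H_v)\setminus N_v$. For $Z'\subseteq Z_v$, let $\Gamma(Z')$ be the set of links in $N_v\cap H_v$ that are non-adjacent to at least one member of $Z'$.

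Suppose that $b(\Gamma(Z'))\ge2|Z'|$ for all $Z'$. By the supply--demand form of Hall's theorem, we can then cover each $z\in Z_v$ with weight 1 by independent pairs $\{z,u\}$, where each guard $u\in N_v\cap H_v$ is used with weight at most $b_u/2$. Finally, cover each $z\in Z\cap H_v\cap N_v$ by letting the singleton $\{z\}$ use what remains of its limit $b_z$. Together with Step 2, this is a guarded cover of $b|_{H_v}$ of weight at most $10\chi_v+|Z|\le\tau$, contradicting Lemma~\ref{l:guard}.

So some nonempty $Z'\subseteq Z_v$ has $b(\Gamma(Z'))<2|Z'|$. Any neighbor of $v$ already assigned a part of $\bigcup_{z\in Z'}J_z$ belongs to $\Gamma(Z')$. This union has length $3|Z'|$, so more than $|Z'|\ge b_v$ of it is free for $v$. This completes the induction.

Thus $\chi(b|_Y)\le12L$. By (\ref{e:mass}) and (\ref{e:prefix}),
\[
b(V)\le b(S_0)+|Z|+b(Y)\le40\tau+54Lm.
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Part 2 of Theorem~\ref{th:few}]
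Take $r=\lceil4C_2KL\rceil$. If $c_0$ is small enough, then $L\le m\le2n/r$. Suppose that an SP scheduler with at most $K$ classes stabilizes $\rho\one$, where $\rho>0$. By Theorem~\ref{th:exact}, Lemma~\ref{l:class} applies to $b=a^{(k)}/\rho$ and $\tau=\theta^{(k)}/\rho$. Summing over the classes gives
\[
n\le40/\rho+KC_2Lm\le40/\rho+n/2.
\]
Hence $\rho\le80/n$. Since $\one/r\in\Amax$, we get $\gamma_K(G)\le80r/n=O(K\ln n/n)$.
\end{IEEEproof}

\section{Comparison with LQF Scheduling}\label{s:lqf}

Up to its boundary, $\bigcup_p\mathcal A_p$ is stabilized both by LQF and by a well-chosen single priority vector \cite{ln10}. Outside this region, neither scheduler approximates the other.

\begin{theorem}\label{th:lqf}
\begin{enumerate}
\item For every even $n\ge6$, there is a conflict graph in which one priority vector stabilizes $\one/2$, while LQF stabilizes no uniform rate above $2/n$.
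\item For every multiple $n$ of 12, there is a conflict graph in which LQF stabilizes all of $\Amax$, including $\one/6$, while no single priority vector stabilizes a uniform rate above $2/(n+8)$.
\end{enumerate}
\end{theorem}

\subsection{Bipartite Graph}

Let $n=2q$, and let links $u_i$ and $v_j$ conflict when $i\ne j$, for $1\le i,j\le q$. The cases $q=3,4$ are the two networks simulated in \cite{ln10}.

\begin{IEEEproof}[Proof of Part 1]
The vector $\one/2$ is the average of two independent sets. By the proof of Theorem~\ref{th:half}, one priority vector stabilizes it.

For LQF we use the arrival pattern of \cite{jls}. Rates above $1/2$ are infeasible, so let $1/q<\rho\le1/2$. In each slot, one packet arrives at both links of a pair $\{u_i,v_i\}$, with $i$ chosen cyclically. With probability $\rho-1/q$, one more packet arrives at every link. By induction, each later slot begins with all queues equal, except that the latest pair has one extra packet per link. That pair is a maximal independent set, so LQF serves it alone. Each link is served at rate $1/q<\rho$.
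\end{IEEEproof}

\subsection{Prism Network}

A \emph{prism} has links $0,\dots,5$, any two of which conflict unless they are consecutive modulo 6. Let $n=12q$. The network has two sides, each made of $q$ disjoint prisms, and links on different sides always conflict. It is 6-colorable and contains a 6-clique, so $\rho\one\in\Amax$ exactly when $\rho\le1/6$.

\begin{IEEEproof}[Proof of Part 2]
Let $1/(6q+4)<\rho\le1/6$, and fix $p$. By symmetry, the last link $v$ is link 0 of its prism. Color the rest of that prism with the classes $\{1,2\},\{3\},\{4,5\}$, and extend this 3-coloring to its side. Each color contains a neighbor of $v$. Give each color probability $\rho$.

By mixing a 3-coloring with singletons, the other side can be served exactly by nonempty sets of any total probability between $3\rho$ and $6q\rho$. Choose the total $\min(6q\rho,1-3\rho)$. All these sets block $v$, so
\[
f_v(\rho\one)\le\big(1-(6q+3)\rho\big)^+<\rho.
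\]
By Theorem~\ref{th:exact}, $p$ does not stabilize $\rho\one$.

For LQF we verify local pooling \cite{dw} through a clique, as in \cite{birand}. We claim that each nonempty $U\subseteq V$ contains a clique $C$ that meets every maximal independent subset of $U$. If $U$ lies in one prism, take its even links, together with its odd links that have no consecutive link in $U$. In general, do this in one prism meeting $U$ on each side that meets $U$, and take the union. This works because a maximal independent subset of $U$ lies in one side and is maximal within each prism there.

It suffices to show that every fluid limit $\bar Q$ starting at zero stays at zero \cite{dp}. Consider a time at which $\bar Q$ and $\max_i\bar Q_i$ are differentiable and the maximum is positive. Let $U$ be the set of links attaining it. Near that time, LQF scans $U$ first and schedules a maximal independent subset of $U$. Hence
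\[
\sum_{i\in C}\bar Q_i'=a(C)-1\le0\quad\text{for } a\in\Amax.
\]
Each term of the sum equals the derivative of the maximum, so the maximum cannot increase.
\end{IEEEproof}

\section{Conclusion}\label{s:end}

We determined the stability region of SP scheduling with per-class sub-queues, when stability is required for all arrival processes of a given rate. In the worst conflict graph, the optimal region needs $(1/2+o(1))n$ priority vectors, and $K\le c_0n/\ln^2n$ vectors guarantee a fraction $K/n$ of it, up to a factor $O(\log n)$. We do not know whether that factor can be removed. The converse results use correlated arrivals, so the region for independent Bernoulli traffic may be larger.

\appendix

We construct the graph $R$ used in Section~\ref{s:number}.

\subsection{Existence of the Graph}

Say that a vertex $u$ \emph{separates} an ordered pair $(v,y)$ if it is adjacent to $v$ but not to $y$. We need the following property.

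(P) For any $L$ disjoint ordered pairs of distinct vertices, fewer than $L$ of the other vertices separate fewer than $L/5$ of the pairs.

Include each edge independently with probability $1/2$. Fix $L$ pairs and $L$ other vertices. By Hoeffding's inequality, each of these vertices separates fewer than $L/5$ pairs with probability at most $e^{-L/200}$, and these events are independent. So (P) fails with probability at most $n^{3L}e^{-L^2/200}<1$. Let $R$ be a graph that satisfies (P).

\subsection{Properties of the Graph}

For (R1), suppose that no edge joins disjoint sets of sizes $L$ and $2L$. Form $L$ pairs with first entries in the smaller set and second entries in the larger. The other $L$ vertices of the larger set separate no pair, contradicting (P).

Next, let $c\in[0,1]^V$ have $c(V)\ge6L$, and take any $L$ disjoint pairs. By (P), vertices of total weight at least $c(V)-3L\ge c(V)/2$ each separate at least $L/5$ pairs and lie in none. So one of the pairs is separated by weight at least $c(V)/10$.

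A maximal family of disjoint pairs, each separated by weight less than $c(V)/10$, therefore has fewer than $L$ members. Its union is the set $Z$ of (R3).

Taking $c=\one_T$ in the same averaging argument shows that any set $T$ with $|T|\ge6L$ has a vertex with at least $|T|/10$ other non-neighbors in $T$. By induction, any $10^kL$ vertices contain an independent set of size $k$. Put $C_1=10^{800}$. Given $c\in[0,1]^V$, while its support has at least $C_1L$ vertices, choose an independent set of size 800 in the support and subtract the largest possible multiple of its indicator. These sets weigh at most $c(V)/800$ in total. Singletons of total weight at most $C_1L$ cover the rest, which proves (R2).

\end{document}
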